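# Finite-Time Output-Feedback Stabilization of a Delayed Shoreline–Bathymetry System for Almost Every Choice of Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null controllability and output-feedback stabilization are studied for a one-dimensional shoreline equation with delayed input, coupled to an unactuated bathymetric equation on a rectangle or on a box of any higher dimension. The diffusivities are constant, and the other coefficients are arbitrary bounded functions of space and time. An arbitrarily small, smooth, time-independent random perturbation of these coefficients almost surely makes the full system null controllable from any shoreline interval in any time larger than the delay. The final state also becomes observable from any shoreline interval. Both properties therefore hold for almost every choice of coefficients, in the sense of prevalence, without coercivity, small-gain or separability conditions. When such coefficients, the delay and the input history are known, a linear predictor feedback using only a local shoreline measurement brings the system to rest at any prescribed time beyond the delay. In contrast, for time-independent coefficients whose even periodic extensions are Gevrey of order $\sigma$ along the shore, null controllability always fails if the bathymetric dimension exceeds $2\sigma+2$.

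## 1. Introduction

Coastal morphodynamic models couple a shoreline, which can be observed and nourished, to a seabed that is much less accessible. The accessible state depends on one space variable and the inaccessible state on two. The basic control question is whether the first can regulate the second.

Cissé and Boutayeb [1] formulated a parabolic model of this situation with a constant input delay. They proved exponential stability under predictor feedback when the bathymetry is coercive and the interaction satisfies a small-gain condition. The coupling enters their analysis as a disturbance, so unstable bathymetry and strong interaction are excluded. In those regimes the coupling must itself transmit the control. This is difficult because the shoreline forces the bathymetry through a term that is constant in the cross-shore direction.

Indirect controllability has been studied mainly for finitely many parabolic equations on one domain [2]. For two one-dimensional equations with first-order coupling, Duprez and Lissy obtained null controllability under a generic determinant condition [3]. They also showed that first-order coupling can fail to give controllability [4]. Their method eliminates the unactuated component by finitely many differentiations, whereas a bathymetric transect carries infinitely many modes. Cylindrical domains have been treated by separation of variables [5], which general coefficients do not permit. Recent work on (1D, 2D) pairs includes a heat–beam system with a control in each component [6] and a boundary feedback design for a different pair of equations [7].

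Generic uniqueness results such as [8] give approximate controllability. Null controllability needs a quantitative estimate at every scale, and the works above do not provide one for the present system. The estimate is obtained here by counting degrees of freedom. At accuracy $e^{-CL}$, a local solution is determined by polynomially many numbers. A smooth coefficient can carry a larger polynomial number of independent parameters, and a solution that is invisible from the shoreline would determine too many of them.

The contributions are the following.

- **Almost sure controllability and observability.** For any bounded time-dependent coefficients, almost every realization of one explicit smooth perturbation yields observability of the system and of its adjoint from every shoreline interval. On bounded time ranges, the cost in time $\tau$ is at most $e^{C/\tau}$. The bathymetric dimension is arbitrary (Theorem 9).
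- **Finite-time output feedback.** For these coefficients, assumed known, one actuated interval and one measured interval suffice to reach rest at any time $T>D$, where $D$ is the delay. No time $T\le D$ is possible. For time-independent coefficients, any prescribed exponential rate survives sufficiently small unknown time-varying coefficient errors (Theorem 10).
- **A regularity obstruction.** In high dimension, time-independent coefficients that are too regular along the shore never give null controllability (Theorem 11). Thus no fixed Gevrey class can replace $C^\infty$ in all dimensions.

The actuator profile must be bounded away from zero on an interval, whereas [1] allows any set of positive measure. The exceptional set of coefficients is not empty (Proposition 2).

Several ideas are borrowed. Prevalence was introduced in [9]. The covering argument adapts that of prevalent embedding theorems [10, 11], although here the set of solutions itself depends on the random parameters. This dependence is handled by an estimate of determining-modes type [12]. The Carleman estimate is a variant of [13], the iteration in time follows [14, 15], and the predictor goes back to [16].

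Section 2 presents the model and the perturbation. Section 3 proves observability, Section 4 constructs the feedback, and Section 5 establishes the obstruction. Section 6 concludes.

## 2. Mathematical Model and Structural Properties

### 2.1 Mathematical Model

Let $I=(0,\ell)$, $\Sigma=(0,d)^m$ and $\Omega=I\times\Sigma$, with $m\ge1$. The model of [1] is the case $m=1$. For constants $\epsilon_1,\epsilon_2,\bar\epsilon_2>0$, write
$$
\Delta_\epsilon=\epsilon_2\partial_{xx}+\bar\epsilon_2\Delta_y,\qquad \overline w=\int_\Sigma w\,dy .
$$
The system is
$$
\begin{aligned}
u_t&=\epsilon_1u_{xx}+\alpha_1u-\overline{\lambda_1v_x}+g(x)U(x,t-D)&&\text{in }I,\\
v_t&=\Delta_\epsilon v+\alpha_2v-\lambda_2u_x&&\text{in }\Omega,
\end{aligned}\tag{1}
$$
with homogeneous Dirichlet conditions for $u$ and homogeneous Neumann conditions for $v$. The coefficients $\alpha_1,\lambda_2$ depend on $(x,t)$, and $\alpha_2,\lambda_1$ depend on $(x,y,t)$. The space of real quadruples $\mathbf c=(\alpha_1,\alpha_2,\lambda_1,\lambda_2)$, with the $L^\infty$ norm over $t>0$, is denoted by $\mathfrak C$.

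The actuator and the measurement satisfy
$$
g\in L^\infty(I),\qquad |g|\ge g_0>0\ \text{ a.e. on }\omega_a,\qquad \mathsf y=u|_{\omega_s},\tag{2}
$$
where $\omega_a,\omega_s\subset I$ are nonempty open intervals. Set
$$
X=L^2(I),\qquad \mathcal H=X\times L^2(\Omega),\qquad \mathcal V=H_0^1(I)\times H^1(\Omega).
$$
The delay state is $z(t)=U(t-D+\cdot)\in\mathcal Z=L^2(0,D;X)$. The size of the data is
$$
\mathcal I_0=\|(u_0,v_0)\|_{\mathcal H}+\|z(0)\|_{\mathcal Z}.
$$
System (1) is *null controllable at time $T$* if, for all data, some square-integrable input gives $(u,v)(T)=0$.

### 2.2 Structural Properties

Define
$$
\mathcal O^+w=\overline{\lambda_1w_x},\qquad \mathcal O^-w=\partial_x(\lambda_2\overline w).
$$
The free system (sign $+$) and its adjoint (sign $-$) are, for $\Phi=(p,w)$,
$$
\begin{aligned}
\pm p_t-\epsilon_1p_{xx}-\alpha_1p&=\mp\mathcal O^\pm w,\\
\pm w_t-\Delta_\epsilon w-\alpha_2w&=
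\begin{cases}-\lambda_2p_x&(+),\\ \partial_x(\lambda_1p)&(-).\end{cases}
\end{aligned}\tag{3}
$$
Both are understood variationally on $\mathcal V$. For a time interval $J$, let $t_{\rm in}$ and $t_{\rm out}$ be its first and last endpoints in the direction of evolution, which is backward for sign $-$.

The couplings in (1) are bounded from $\mathcal V$ to $\mathcal H$, so the associated form satisfies a Gårding inequality. Variational theory [17] gives unique solutions for both signs and, for $|J|\le1$,
$$
\sup_J\|\Phi\|_{\mathcal H}+\|\Phi\|_{L^2(J;\mathcal V)}\le C_e\|\Phi(t_{\rm in})\|_{\mathcal H}.\tag{4}
$$
The constant is uniform on bounded subsets of $\mathfrak C$. A forcing term adds its $L^2(J;\mathcal H)$ norm to the right-hand side. The forward evolution operator is denoted by $S(t,s)$.

Let $A_0=1-\operatorname{diag}(\epsilon_1\partial_{xx},\Delta_\epsilon)$, with form domain $\mathcal V$. The next bound is classical [18].

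**Lemma 1 (Lower bound for free solutions).** *Let $\Phi$ be an energy solution of $\dot\Phi+A_0\Phi=F$, where $\|F\|_{\mathcal H}^2\le C\langle A_0\Phi,\Phi\rangle$. If $\|\Phi(0)\|_{\mathcal H}=1$ and $\langle A_0\Phi(0),\Phi(0)\rangle\le\Lambda_0$, then $\|\Phi(T)\|_{\mathcal H}\ge e^{-C_T\Lambda_0}$.*

*Proof.* While $\Phi\neq0$, the quotient $\mathcal N=\langle A_0\Phi,\Phi\rangle/\|\Phi\|^2\ge1$ satisfies
$$
\dot{\mathcal N}\|\Phi\|^2=-2\|(A_0-\mathcal N)\Phi\|^2+2\langle F,(A_0-\mathcal N)\Phi\rangle\le\tfrac12\|F\|^2 .
$$
Hence $\mathcal N(t)\le e^{Ct}\Lambda_0$. Integration of $\frac{d}{dt}\log\|\Phi\|\ge-C\mathcal N$ gives the claim. ∎

**Proposition 2 (Delay and symmetry obstructions).** *System (1) is never null controllable at a time $T\le D$. If $\alpha_2$ is invariant under $y_1\mapsto d-y_1$, it is not null controllable at any time.*

*Proof.* With zero input history, the solution is free on $[0,D]$, and Lemma 1 applies. Under the symmetry, the odd part $v^{\rm o}$ of $v$ solves $v^{\rm o}_t=\Delta_\epsilon v^{\rm o}+\alpha_2v^{\rm o}$ for every input. Lemma 1 applies to $(0,v^{\rm o})$. ∎

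Constant coefficients, and those simulated in [1], have this symmetry. No controllability theorem can therefore cover all coefficients.

### 2.3 The Random Perturbation

Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$. Put
$$
n_0=(2m+1)(m+3)+1\ge13 .
$$
For an integer $L\ge2$, let $h=\ell L^{-n_0-6}$ and $x_i=ih$. For integers $10<i<\ell/h-10$, define narrow and wide bumps
$$
\psi_{L,i}(x)=\psi\Big(\frac{x-x_i}{h}\Big),\qquad \chi_{L,i}(x)=\psi\Big(\frac{x-x_i}{10h}\Big).
$$
Let $e_k(y)=\prod_{j=1}^m\cos(\pi k_jy_j/d)$ and $\mathcal K_L=\{0,\dots,L^3-1\}^m$.

Let $\xi=(\xi_{L,i},\xi_{L,i,k})$ be independent variables, uniform on $[-1,1]$. For an amplitude $a>0$, set
$$
\rho_1=a\sum_{L,i}e^{-L}\xi_{L,i}\chi_{L,i},\qquad
\rho_2=a\sum_{L,i}\sum_{k\in\mathcal K_L}e^{-L}\xi_{L,i,k}\psi_{L,i}e_k,\qquad
\boldsymbol\rho=(0,\rho_2,\rho_1,\rho_1).\tag{5}
$$
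These series converge with all derivatives, uniformly in $\xi$. Thus $\boldsymbol\rho$ is independent of time, $\|\boldsymbol\rho\|_{C^j}\le C_ja$ for every $j$, and its law has compact support in $C^\infty$.

A Borel subset $\mathcal G$ of a Fréchet space is *prevalent* if some compactly supported probability measure gives mass one to every translate of $\mathcal G$ [9]. Prevalent sets are dense. In finite dimension, they are exactly the Borel sets of full Lebesgue measure.

## 3. Almost Sure Observability from the Shoreline

Smallness is first transferred from a shoreline segment to the strip of seabed facing it. This is the probabilistic step. A deterministic estimate then propagates it along the shore.

### 3.1 From a Shoreline Segment to the Facing Strip

Fix $a>0$, a background $\mathbf c\in\mathfrak C$, an open interval $\omega\subset I$ and a sign. In this subsection, the coefficients are those of $\mathbf c+\boldsymbol\rho(\xi)$ and $\mathcal O=\mathcal O^\pm$. Let $J$ be a time interval of length $\tau\le1$. Put $B=\omega\times J$ and $B'=\omega'\times J'$, where $\omega'$ and $J'$ are the middle halves.

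Constants $C$ and $L_1$ depend only on $a$, $\omega$, $\psi$, the geometry, the diffusivities and a bound for $\|\mathbf c\|_{\mathfrak C}$. The notation $A_1\lesssim A_2$ means $A_1\le CL^CA_2$. Fix an integer $L\ge\max\{L_1,1/\tau\}$, with $L_1$ sufficiently large, and set
$$
\beta=e^{-L},\qquad \delta=\beta^{40},\qquad N=L^{n_0},\qquad R=L^{2m+1}.
$$
The subscript $L$ is dropped from the bumps.

A function $w$ in the unit ball of $L^2(J;H^1(\omega\times\Sigma))$ is *admissible for $\xi$* if
$$
\pm w_t-\Delta_\epsilon w-\alpha_2w=f_0+\partial_xf_1,\qquad
\|f_0\|,\ \|f_1\|,\ \|\mathcal Ow\|_{H^{-2}(B)}\le\delta .\tag{6}
$$
The equation holds weakly in $B\times\Sigma$, with Neumann conditions on $\partial\Sigma$. Unmarked norms are $L^2$ norms in all variables.

Let $\vartheta=\vartheta_1(x)\vartheta_2(t)$, where the factors are the affine rescalings of $\psi$ to $\omega$ and $J$. Define
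$$
\zeta=\vartheta^{40L},\qquad W=\zeta w .
$$
Then $\zeta=1$ on $B'$. Separating the cases $\vartheta\ge e^{-1}$ and $\vartheta<e^{-1}$ gives $\vartheta^{40L-2}\le e^2(\zeta+\delta)$. Since $1/\tau\le L$, it follows that
$$
|\zeta_t|+|\zeta_x|+|\zeta_{xx}|\le CL^2(\zeta+\delta).\tag{7}
$$

Functions supported in $B$ are regarded as functions on the torus $\mathbb T=(\mathbb R/\ell\mathbb Z)\times(\mathbb R/\mathbb Z)$. Let $\Lambda$ multiply the mode $e^{2\pi \mathrm i(nx/\ell+jt)}e_k(y)$ by $1+|j|+n^2+|k|^2$. The orthogonal projection $\Pi$ onto the modes with $\Lambda\le R^2$ has rank
$$
\nu\le CR^{m+3}=CN/L.\tag{8}
$$
Let $\mathcal M_r$ be convolution in $(x,t)$ with a standard mollifier of radius $r\le1$.

**Lemma 3 (Weighted estimates).** *Let $w$ be admissible for $\xi$.*

*(a) One has $\|\Lambda^{1/2}W\|\le CL^2(\|W\|+\delta)$.*

*(b) If $\varphi\in C_c^\infty(B)$ and $\|\varphi\|_{C^2}\lesssim1$, then*
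$$
\|(1-\mathcal M_r)(\varphi w)\|\lesssim r^{1/2},\qquad
\|(1-\mathcal M_r)(\zeta w_x)\|\lesssim r^{1/2}+\delta .
$$

*(c) Let $w'$ be admissible for $\xi'$, with primes marking the corresponding objects. Let $Z=W-W'$ and $\Gamma=\|(\alpha_2-\alpha_2')W\|$. If $\|\Pi Z\|\le\delta$, then*
$$
\|\Lambda^{1/2}Z\|\le CL^2\delta+C\Gamma,\qquad \|Z\|\le2\delta+CR^{-1}\Gamma .
$$

*Proof.* The symbol of $1\pm\partial_t-\Delta_\epsilon$ has modulus comparable to $\Lambda$. Hence $(\pm\partial_t-\Delta_\epsilon)V=F_0+\partial_xF_1$ implies
$$
\|\Lambda^{1/2}V\|\le C(\|V\|+\|F_0\|+\|F_1\|).\tag{9}
$$
For $\varphi\in C_c^\infty(B)$,
$$
(\pm\partial_t-\Delta_\epsilon-\alpha_2)(\varphi w)
=(\pm\varphi_t+\epsilon_2\varphi_{xx})w+\varphi f_0-\varphi_xf_1+\partial_x(\varphi f_1-2\epsilon_2\varphi_xw).\tag{10}
$$
The choice $\varphi=\zeta$, with (7) and (9), proves (a).

For $\varphi$ as in (b), (9) and (10) give $\|\Lambda^{1/2}(\varphi w)\|\lesssim1$. The symbol of $1-\mathcal M_r$ is bounded by $C\min\{1,r\Lambda\}\le C(r\Lambda)^{1/2}$. This proves the first estimate in (b).

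For the second, write $W=W^0+W^1$, where $(1\pm\partial_t-\Delta_\epsilon)W^1=\partial_x(\zeta f_1)$. Then $\|W^1_x\|\le C\delta$. Since $\|w_x\|\le1$, all other source terms in (10) have $L^2$ norm $\lesssim1$, so $\|\Lambda W^0\|\lesssim1$. Thus $\|(1-\mathcal M_r)W_x\|\lesssim r^{1/2}+\delta$. Now use $\zeta w_x=W_x-\zeta_xw$ and the first estimate with $\varphi=\zeta_x$.

For (c), the difference $q=w-w'$ solves
$$
\pm q_t-\Delta_\epsilon q-\alpha_2'q=(\alpha_2-\alpha_2')w+g_0^*+\partial_xg_1^*,\tag{11}
$$
where $g_j^*=f_j-f_j'$ has norm at most $2\delta$. The proof of (a) gives
$$
\|\Lambda^{1/2}Z\|\le CL^2(\|Z\|+\delta)+C\Gamma .
$$
Moreover, $\|Z\|\le\delta+R^{-1}\|\Lambda^{1/2}Z\|$. Since $R\ge L^3$, absorption proves both claims. ∎

Let $Q_i(b)=\{(x,t)\in\mathbb T:|x-x_i|<bh\}$. The $L^2$ norm on $Q_i(b)$, or on $Q_i(b)\times\Sigma$, is written $\|\cdot\|_{i,b}$. Put $w_k=\overline{we_k}$ and $W_k=\zeta w_k$. An index $i$ is called

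- *sloped* for $w$ if $\|\zeta\overline w_x\|_{i,4}\ge\beta^7$;
- *$k$-active* for $w$, with $k\in\mathcal K_L$, if $\|\psi_iW\|\ge\beta$ and $\|\psi_iW_k\|\ge L^{-2m}\|\psi_iW\|$;
- *active* if it is $k$-active for some $k\in\mathcal K_L$.

In each case $Q_i(4)$ meets the support of $\vartheta$, so $[x_i-10h,x_i+10h]\subset\omega$ for large $L$. A set of indices is *separated* if its elements differ by at least $20$.

The next two lemmas show that $\Pi W$ nearly determines one random variable at each sloped or active index of a separated set.

**Lemma 4 (Recovery of the coupling variables).** *Let $E$ be separated, and let $\xi,\xi'$ differ only in the variables $\xi_{L,i}$, $i\in E$. Let $w,w'$ be admissible for $\xi,\xi'$, with $\|\Pi(W-W')\|\le\delta$. If every $i\in E$ is sloped for $w$, then $|\xi-\xi'|_\infty\le\beta$.*

*Proof.* Here $\alpha_2=\alpha_2'$. With $q=w-w'$, Lemma 3(c) and (7) give
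$$
\|\zeta q\|+\|\zeta q_x\|+\|\zeta_xq\|\lesssim\delta .
$$
Hence $\|\zeta\mathcal O'q\|_{H^{-2}(\mathbb T)}\lesssim\delta$. For sign $-$, this uses $\zeta\partial_x(\lambda_2'\overline q)=\partial_x(\lambda_2'\zeta\overline q)-\lambda_2'\zeta_x\overline q$. By (6), the distribution
$$
H=\zeta(\mathcal O-\mathcal O')w=\zeta\mathcal Ow-\zeta\mathcal O'w'-\zeta\mathcal O'q
$$
satisfies $\|H\|_{H^{-2}(\mathbb T)}\lesssim\delta$.

Fix $i\in E$. On $Q_i(5)$, the coupling coefficients differ by the constant $\gamma_i=a\beta(\xi_{L,i}-\xi'_{L,i})$. Thus $H=\gamma_i\zeta\overline w_x$ there, for either sign. Take $r=\beta^{15}<h$. Lemma 3(b) gives $\|\mathcal M_r(\zeta\overline w_x)\|_{i,4}\ge\beta^7/2$. Therefore
$$
\tfrac12|\gamma_i|\beta^7\le\|\mathcal M_rH\|\lesssim r^{-2}\delta=\beta^{10}.
$$
It follows that $|\xi_{L,i}-\xi'_{L,i}|\lesssim\beta^2$, which is at most $\beta$ for large $L$. ∎

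**Lemma 5 (Recovery of the reaction variables).** *Let $E$ be separated, let $k_i\in\mathcal K_L$, and let $\xi,\xi'$ differ only in the variables $\xi_{L,i,k_i}$, $i\in E$. Let $w,w'$ be admissible for $\xi,\xi'$, with $\|\Pi(W-W')\|\le\delta$. Suppose that every $i\in E$ is $k_i$-active for $w$ and is sloped for neither $w$ nor $w'$. Then $|\xi-\xi'|_\infty\le\beta$.*

*Proof.* Put $\gamma_i=a\beta(\xi_{L,i,k_i}-\xi'_{L,i,k_i})$, so that $\alpha_2-\alpha_2'=\sum_{i\in E}\gamma_i\psi_ie_{k_i}$. Integration of (11) over $\Sigma$ gives
$$
\pm\overline q_t-\epsilon_2\overline q_{xx}
=\sum_{i\in E}\gamma_i\psi_iw_{k_i}+\overline{\alpha_2'q}+\overline{g_0^*}+\partial_x\overline{g_1^*}.\tag{12}
$$

Fix $i\in E$ and let $\eta(t)=\zeta(x_i,t)$. Since $\|\psi_iW\|\ge\beta$ and $\|w\|\le1$, one has $\vartheta_1\ge e^{-1/40}$ somewhere on the support of $\psi_i$. The function $\vartheta_1^{40L}$ therefore varies by a factor at most $(1+Ch)^{40L}\le2$ on $Q_i(4)$. With (7), this gives
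$$
\eta/2\le\zeta\le2\eta\ \text{ on }Q_i(4),\qquad |\dot\eta|\lesssim\eta+\delta .\tag{13}
$$

On $Q_i(3/2)$, define $\mathsf DF(x,t)=F(x,t)-F(x+5h/2,t)$. The shifted point lies in $Q_i(4)$, outside the supports of all $\psi_j$, $j\in E$. Applying $\eta\mathsf D$ to (12) yields, on $Q_i(3/2)$,
$$
\begin{aligned}
\gamma_i\eta\psi_iw_{k_i}={}&\pm\partial_t(\eta\mathsf D\overline q)\mp\dot\eta\,\mathsf D\overline q-\epsilon_2\partial_x(\eta\mathsf D\overline q_x)\\
&-\eta\mathsf D\overline{\alpha_2'q}-\eta\mathsf D\overline{g_0^*}-\partial_x(\eta\mathsf D\overline{g_1^*}).
\end{aligned}\tag{14}
$$
The index $i$ is sloped for neither function, so $\|\eta\overline q_x\|_{i,4}\le4\beta^7$. Since $\mathsf D\overline q$ is an integral of $\overline q_x$, (13) implies
$$
\|\eta\mathsf D\overline q\|_{i,3/2}+\|\dot\eta\,\mathsf D\overline q\|_{i,3/2}+\|\eta\mathsf D\overline q_x\|_{i,3/2}\lesssim\beta^7 .
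$$

Apply $\mathcal M_r$ to (14), with $r=\beta^3<h/2$, and take norms on $Q_i(1)$. Each outer derivative costs a factor $Cr^{-1}$. Hence
$$
|\gamma_i|\,\|\mathcal M_r(\eta\psi_iw_{k_i})\|_{i,1}\le C\|Z\|_{i,4}+CL^C\beta^4 .
$$
The constant multiplying $\|Z\|_{i,4}$ does not depend on $L$. By Lemma 3(b) with $\varphi=\eta\psi_i$, and by activity,
$$
\|\mathcal M_r(\eta\psi_iw_{k_i})\|_{i,1}\ge\tfrac12\|\psi_iW_{k_i}\|-CL^C\beta^{3/2}\ge\tfrac14L^{-2m}\|\psi_iW\| .
$$

Let $\Gamma_*^2=\sum_{i\in E}\gamma_i^2\|\psi_iW\|^2$, so that $\Gamma\le\Gamma_*$. The sets $Q_i(4)$, $i\in E$, are disjoint, and $|E|\lesssim1$. Summing squares and using Lemma 3(c) gives
$$
L^{-2m}\Gamma_*\le C\|Z\|+CL^C\beta^4\le CL^{-2m-1}\Gamma_*+CL^C\beta^4 .
$$
The first term on the right is absorbed, so $\Gamma_*\lesssim\beta^4$. Since $\|\psi_iW\|\ge\beta$, one obtains $|\gamma_i|\lesssim\beta^3$. Hence $|\xi-\xi'|_\infty\lesssim\beta^2$, which is at most $\beta$ for large $L$. ∎

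By (8), the vector $\Pi W$ has far fewer than $N$ coordinates. It can therefore determine $N$ independent variables only on a very small event.

**Proposition 6 (Local propagation of smallness).** *With probability at least $1-\exp(-L^{n_0})$, every admissible $w$ satisfies*
$$
\|w\|_{L^2(B'\times\Sigma)}\le e^{-L/2}.
$$

*Proof. Step 1: there are few active indices.* For a separated set $E$ of $N$ indices and a choice of $(k_i)_{i\in E}$, consider two events:

1. For some admissible $w$, every $i\in E$ is sloped.
2. For some admissible $w$, every $i\in E$ is $k_i$-active and not sloped.

Each event is the projection of a Borel set of quadruples $(\xi,w,f_0,f_1)$ in a Polish space. Such projections are universally measurable [19, Theorem 21.10], so Fubini's theorem applies.

Freeze all variables except the $N$ variables named in Lemma 4 for the first event, or in Lemma 5 for the second. Every witness $w$ has $\Pi W$ in the unit ball of a real space of dimension $\nu$. This ball is covered by $(5/\delta)^\nu$ sets of diameter at most $\delta$, and $(5/\delta)^\nu\le e^{CN}$ by (8).

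By the relevant lemma, the parameter values having a witness in one covering set lie in a cube of side $\beta$. Each event thus has probability at most $e^{CN}\beta^N$. There are at most $L^{(n_0+6+3m)N}$ choices of $E$ and $(k_i)$. The union of all these events has probability at most
$$
2\exp\big(N(C+C\log L-L)\big)\le e^{-N}.
$$

Any $20N$ indices include $N$ in one residue class modulo $20$. Outside the union, every admissible $w$ therefore has fewer than $20N$ sloped indices and fewer than $40N$ active indices.

*Step 2: a function with few active indices is small.* One has $1\le\sum_i\psi_i^2\le2$ on the support of $\zeta$. The sum $\sum_i\|\psi_iW\|^2$ is split into three parts.

The indices with $\|\psi_iW\|<\beta$ contribute at most $(\ell/h)\beta^2$.

If $\|\psi_iW\|\ge\beta$ and $i$ is not active, Parseval's identity in $y$ gives
$$
\|\psi_iW\|^2\le CL^{3m}L^{-4m}\|\psi_iW\|^2+CL^{-6}\|\psi_i\nabla_yW\|^2 .
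$$
After absorption, these indices contribute at most $CL^{-6}\|\nabla_yW\|^2$.

Finally, $W$ vanishes near the ends of $\omega$. Thus $\|\psi_iW\|^2\le2h\ell\|W_x\|^2$ for every $i$. The active indices contribute at most
$$
80Nh\ell\|W_x\|^2=80\ell^2L^{-6}\|W_x\|^2 .
$$

Lemma 3(a) now yields
$$
\|W\|^2\le(\ell/h)\beta^2+CL^{-2}(\|W\|+\delta)^2 .
$$
Hence $\|W\|\lesssim\beta$, and $\|W\|\le e^{-L/2}$ for large $L$. Since $\zeta=1$ on $B'$, the result follows. ∎

### 3.2 From the Strip to the Whole Domain

Let $J$ have length $\tau\le1$ and midpoint $t_0$. Set
$$
\phi(x,t)=\kappa\big(x^2-a_0(t-t_0)^2/\tau^2\big),\qquad a_0=16(25\ell^2+2),
$$
and write $\|f\|_\phi=\|e^\phi f\|$.

**Lemma 7 (Carleman estimate uniform in the cross-shore mode).** *Let $P=\pm\partial_t-\epsilon\partial_{xx}+\mu$, with $\epsilon>0$ and $\mu\ge0$. Let $f,f_x,F_0,F_1\in L^2$ have compact support in $(2\ell,5\ell)\times J$, with $Pf=F_0+\partial_xF_1$. There is $C=C(\epsilon,\ell)$ such that, for $\kappa\ge C/\tau$,*
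$$
\kappa^{3/2}\|f\|_\phi+\kappa^{1/2}\|f_x\|_\phi\le C\big(\|F_0\|_\phi+\kappa\|F_1\|_\phi\big).\tag{15}
$$

*Proof.* The operator $e^\phi Pe^{-\phi}$ is the sum of
$$
P_s=-\epsilon\partial_{xx}+\mu-\epsilon\phi_x^2\mp\phi_t,\qquad
P_a=\pm\partial_t+2\epsilon\phi_x\partial_x+\epsilon\phi_{xx}.
$$
For real $G\in C_c^\infty((\ell,6\ell)\times J)$, integration by parts gives
$$
2\langle P_sG,P_aG\rangle=8\epsilon^2\kappa\|G_x\|^2+\iint\big(32\epsilon^2\kappa^3x^2-2a_0\kappa\tau^{-2}\big)G^2 .
$$
For $\kappa\ge C/\tau$, this proves (15) when $F_1=0$, for supports in $(\ell,6\ell)\times J$. Smoothness is removed by mollification.

For general $F_1$, test the equation with $e^{2\phi}f$. Since $\mu\ge0$, $|\phi_x|\le C\kappa$ and $|\phi_t|\le C\kappa^2$,
$$
\|f_x\|_\phi\le C\big(\kappa\|f\|_\phi+\kappa^{-1}\|F_0\|_\phi+\|F_1\|_\phi\big).\tag{16}
$$
Let $f^b$ be the mollification of $f$ in $x$ at scale $b/\kappa$, where $0<b\le1$. The weight $e^\phi$ varies by a bounded factor at this scale, and mollification commutes with $P$. The case already proved gives
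$$
\kappa^{3/2}\|f^b\|_\phi\le C\big(\|F_0\|_\phi+\kappa b^{-1}\|F_1\|_\phi\big).
$$
Moreover, $\|f-f^b\|_\phi\le Cb\kappa^{-1}\|f_x\|_\phi$. Insert (16) and fix $b$ small enough to absorb $Cb\|f\|_\phi$. This bounds the first term of (15), and (16) then bounds the second. ∎

**Proposition 8 (Alongshore propagation).** *Let $\omega'\subset I$ be a nonempty open interval. There is $C_1$, uniform on bounded subsets of $\mathfrak C$, such that every solution of (3) on $J$ satisfies, for $\kappa\ge C_1/\tau$,*
$$
\|\Phi(t_{\rm out})\|_{\mathcal H}\le e^{C_1\kappa}\big(\|p\|_{L^2(\omega'\times J)}+\|w\|_{L^2(\omega'\times\Sigma\times J)}\big)+e^{-\kappa}\|\Phi(t_{\rm in})\|_{\mathcal H}.
$$

*Proof.* Extend $p$ oddly in $x$, and extend $w$ and the coefficients evenly, all with period $2\ell$. Splitting periodic test functions into odd and even parts shows that (3) holds for $x\in\mathbb R$.

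Choose $\varrho\in C_c^\infty(2\ell,5\ell)$ equal to one on $[3\ell,4\ell]$, with $\varrho'$ supported in $(\omega'+2\ell)\cup(\omega'+4\ell)$. Let $\varsigma(t)=\psi(2(t-t_0)/\tau)$ and $\widetilde\Phi=\varrho\varsigma\Phi$. The components of $\widetilde\Phi$ solve heat equations with sources $F_0+\partial_xF_1$, where
$$
\begin{aligned}
|F_0|&\le C\big(|\widetilde\Phi|+|\widetilde\Phi_x|\big)+C\big(\mathbf 1_{\operatorname{supp}\varrho'}+\tau^{-1}|\varrho|\mathbf 1_{\operatorname{supp}\dot\varsigma}\big)|\Phi|,\\
|F_1|&\le C|\widetilde\Phi|+C\mathbf 1_{\operatorname{supp}\varrho'}|\Phi| .
\end{aligned}
$$
Here $|\cdot|$ is the norm of $\mathbb R\times L^2(\Sigma)$. Apply Lemma 7 to the first component and to every cosine mode of the second, and sum the squares. For large $\kappa$, the terms containing $\widetilde\Phi$ are absorbed.

On the support of $\varrho$, one has $\phi\le25\ell^2\kappa$. On the support of $\varrho\dot\varsigma$, one has $|t-t_0|\ge\tau/4$, so $\phi\le-2\kappa$. On the set
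$$
[3\ell,4\ell]\times\{|t-t_0|\le3\ell\tau/\sqrt{a_0}\},
$$
one has $\phi\ge0$ and $\widetilde\Phi=\Phi$. The interval $[3\ell,4\ell]$ is a reflected copy of $I$. Thus (4) gives
$$
\kappa^{3/2}\tau^{1/2}\|\Phi(t_{\rm out})\|_{\mathcal H}\le C\kappa e^{25\ell^2\kappa}\big\||\Phi|\big\|_{L^2(\omega'\times J)}+C\tau^{-1}e^{-2\kappa}\|\Phi(t_{\rm in})\|_{\mathcal H}.
$$
Divide by $\kappa$, use $\kappa\tau\ge1$, and take $C_1$ large. ∎

### 3.3 Observability of the Coupled System

Let $\mathcal G\subset\mathfrak C$ be the set of coefficients with the following property. For every nonempty open interval $\omega_0\subset I$, every $s\ge0$ and every $0<\tau\le1$, there is $K$ such that
$$
\|\Phi(t_{\rm out})\|_{\mathcal H}\le K\|p\|_{L^2(\omega_0\times(s,s+\tau))}\tag{17}
$$
for all solutions $\Phi=(p,w)$ of (3) on $(s,s+\tau)$, of either sign.

**Theorem 9 (Almost sure observability and null controllability).** *Let $m\ge1$ and $a>0$. Let $\mathcal F$ be a finite-dimensional affine subspace of $\mathfrak C$, for instance a single point.*

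*(i) Almost surely, $\mathbf c+\boldsymbol\rho\in\mathcal G$ for all $\mathbf c\in\mathcal F$, and (17) holds with*
$$
K=\exp\Big(\frac C\tau+C\sqrt{\log(1+s)}\Big).
$$
*The constant $C$ may depend on $\mathbf c$, $\omega_0$ and the realization, but not on $s$ or $\tau$.*

*(ii) The coefficients in $\mathcal G$ form a prevalent set in every Fréchet space that is continuously embedded in $\mathfrak C$ and continuously contains the smooth time-independent coefficients.*

*(iii) For coefficients in $\mathcal G$, under (2), system (1) is null controllable at time $T$ if and only if $T>D$.*

Part (ii) covers $\mathfrak C$ itself and the time-independent classes $L^\infty$, $C^j$ and $C^\infty$.

*Proof. Step 1: a single event of probability one.* By countability, it suffices to treat a bounded set $\mathcal F_0\subset\mathcal F$ and an interval $\omega_0$ with rational endpoints. Fix an interval $\omega\Subset\omega_0$.

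For each $L$, choose an $e^{-41L}$-net of $\mathcal F_0$ with at most $e^{CL}$ points. Apply Proposition 6 to each net point, both signs, and each dyadic interval $J\subset[0,e^{L^2}]$ with $1/L\le|J|\le1$. There are at most $2Le^{L^2}$ such intervals. Since $n_0\ge13$, the total failure probability is summable in $L$. By the Borel–Cantelli lemma, almost surely all these conclusions hold for $L\ge L_0$, with $L_0$ finite. Fix such a realization and $\mathbf c\in\mathcal F_0$.

*Step 2: an interpolation inequality.* Let $J_0\subset[0,s+1]$ have length $\tau_0\le1$. Let $L$ be an integer with
$$
L\ge\max\big\{L_0,\ C_2/\tau_0,\ \sqrt{\log(1+s)}\big\},\tag{18}
$$
where $C_2$ is large. It is claimed that, for some constant $c_1>0$, all solutions on $J_0$ satisfy
$$
\|\Phi(t_{\rm out})\|_{\mathcal H}\le e^{91L}\|p\|_{L^2(\omega_0\times J_0)}+e^{-c_1L}\|\Phi(t_{\rm in})\|_{\mathcal H}.\tag{19}
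$$

Normalize $\|\Phi(t_{\rm in})\|_{\mathcal H}=1$ and put $\mathsf o=\|p\|_{L^2(\omega_0\times J_0)}$. If $\mathsf o>e^{-90L}$, then (19) follows from (4). Assume therefore that $\mathsf o\le e^{-90L}$.

The middle half of $J_0$ contains a dyadic interval $J$ of length at least $\tau_0/8$. Let $B=\omega\times J$. The first equation of (3) gives $\|\mathcal O^\pm w\|_{H^{-2}(B)}\le C\mathsf o$.

For sign $-$, the source in the second equation is $\partial_xf_1$, with $\|f_1\|\le C\mathsf o$. For sign $+$, test the first equation with $\varphi^2p$, where $\varphi\in C_c^\infty(\omega_0\times J_0)$ is a cutoff equal to one on $B$. Using (4),
$$
\|p_x\|_{L^2(B)}^2\le C\tau_0^{-1}\mathsf o^2+C\mathsf o\le Ce^{-90L}.
$$
In both cases, $w/C_e$ satisfies (6) with errors at most $Ce^{-45L}$. Replacing $\mathbf c$ by a nearest net point adds at most $Ce^{-41L}$ to these errors. Hence $w/C_e$ is admissible for that net point, and Step 1 gives
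$$
\|w\|_{L^2(B'\times\Sigma)}\le C_ee^{-L/2}.
$$
Apply Proposition 8 on $J'$ with $\kappa=L/(4C_1)$, and use (4) on the rest of $J_0$. This yields
$$
\|\Phi(t_{\rm out})\|_{\mathcal H}\le C\big(e^{-L/4}+e^{-L/(4C_1)}\big)\le e^{-c_1L},
$$
which proves (19).

*Step 3: iteration.* Let $\Phi$ be a solution on $(s,s+\tau)$. Let $s_j$ be the point at distance $\tau/j$ from $t_{\rm in}$, so that $s_1=t_{\rm out}$. The interval between $s_{j+1}$ and $s_j$ has length at least $\tau/(2j^2)$.

Let $L$ be the least integer satisfying (18) with $\tau_0=\tau/2$. Then (19) applies on the $j$th interval with parameter $j^2L$. Iterate these inequalities. The remainder tends to zero by (4), so (17) holds with the constant
$$
\sum_{j\ge1}\exp\Big(L\Big(91j^2-c_1\sum_{i<j}i^2\Big)\Big)\le\sum_{j\ge1}e^{L(C-j)}\le e^{CL}.
$$
This proves (i).

*Step 4: prevalence.* Solutions depend continuously on the coefficients in $\mathfrak C$. For fixed $\omega_0,s,\tau,K$, inequality (17) therefore defines a closed set. By (4), rational parameters suffice to define $\mathcal G$, so $\mathcal G$ is Borel. Part (i), with the law of $\boldsymbol\rho$, now gives (ii).

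*Step 5: controllability.* Douglas's lemma [20] states that, for bounded operators $F,G$ into one Hilbert space, $\operatorname{Ran}F\subset\operatorname{Ran}G$ if and only if $\|F^*\cdot\|\le K\|G^*\cdot\|$ for some $K$. In that case $F=GH$, with $H$ linear and $\|H\|\le K$.

Take $F=S(s+\tau,s)$. Let $G$ map a shoreline source $f\in L^2(\omega_a\times(s,s+\tau))$ to the final state that it produces. The required inequality is (17) with sign $-$. Thus every state at time $s$ is steered to zero at time $s+\tau$ by a source that depends linearly and boundedly on that state.

For $s\ge D$, this source is realized by $U(\cdot,t-D)=f(\cdot,t)/g$ on $\omega_a$, and zero elsewhere. Taking $s=D$, and zero input afterwards, gives null controllability for every $T>D$. Proposition 2 gives the converse. ∎

The proof also applies to a single equation. Take $p=0$ and zero couplings in Proposition 8, and take $\mathsf o=\|\overline w\|_{L^2(\omega_0\times J_0)}$ in Step 2. It follows that
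$$
v_t=\Delta_\epsilon v+(\alpha_2+\rho_2)v+\mathbf 1_{\omega_0}(x)f(x,t)
$$
is almost surely null controllable in every positive time. This holds in every dimension, although the control depends on only one space variable.

## 4. Predictor-Based Output Feedback

Let the coefficients belong to $\mathcal G$, and assume (2). The controller knows the coefficients, the delay and the input history, but not $(u_0,v_0)$. Fix $0<\tau\le1$ and put $t_n=n\tau$.

Inequality (17) with sign $+$ provides a bounded linear operator
$$
\mathcal R_n:L^2(\omega_s\times(t_{n-1},t_n))\to\mathcal H
$$
that maps the measurement of a free solution to its state at $t_n$. It is defined on such measurements, extended by continuity, and set to zero on their orthogonal complement.

Step 5 above provides a bounded linear operator
$$
\mathcal L_n:\mathcal H\to L^2(t_n,t_{n+1};X).
$$
The command $\mathcal L_nY$, acting after the delay, steers the state $Y$ at time $t_n+D$ to zero at time $t_{n+1}+D$.

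For $n\ge1$, let $\Psi_n$ solve (1) on $[t_{n-1},t_n+D]$, with the actual input and $\Psi_n(t_{n-1})=0$. Let $\mathsf y_n$ be its measurement. Both are available at time $t_n$, because they involve only earlier commands. Define the predictor and the feedback by
$$
\begin{aligned}
Y_n&=\Psi_n(t_n+D)+S(t_n+D,t_n)\,\mathcal R_n(\mathsf y-\mathsf y_n),\\
U&=0\ \text{ on }(0,t_1),\qquad U=\mathcal L_nY_n\ \text{ on }(t_n,t_{n+1}).
\end{aligned}\tag{20}
$$

**Theorem 10 (Finite-time stability of the closed-loop system).** *Let the coefficients belong to $\mathcal G$, and assume (2). The causal linear feedback (20) generates a unique global energy solution. There is $M$ such that*
$$
\|(u,v,z)(t)\|_{\mathcal H\times\mathcal Z}\le M\mathcal I_0\quad(t\ge0),\qquad
(u,v,z)(t)=0\quad(t\ge D+2\tau).
$$

*If the coefficients are also time-independent, the gains can be chosen independent of $n$. For every $\theta>0$, there are then $\eta_\theta,M_\theta>0$ with the following property. The same controller, applied to any plant whose coefficients differ from the nominal ones by at most $\eta_\theta$ in $\mathfrak C$, gives*
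$$
\|(u,v,z)(t)\|_{\mathcal H\times\mathcal Z}\le M_\theta e^{-\theta t}\mathcal I_0 .
$$

*Proof.* On each sampling interval, the command is a bounded linear function of earlier data. Existence, uniqueness and finite-horizon bounds follow by induction.

Write $\Phi=(u,v)$. The difference $\Phi-\Psi_n$ is a free solution, so $Y_n=\Phi(t_n+D)$. Hence $\Phi(t_{n+1}+D)=0$ for every $n\ge1$. It follows that $Y_n=0$ for $n\ge2$, and $U=0$ after $t_2$. This proves the first assertion.

For the second, regard the coefficient error as a forcing $\mathfrak d$ of the nominal plant, with
$$
\|\mathfrak d(t)\|_{\mathcal H}\le C\eta_\theta\|\Phi(t)\|_{\mathcal V}.\tag{21}
$$
The free part of $\Phi-\Psi_n$ is still reconstructed exactly. Therefore
$$
\|Y_n-\Phi(t_n+D)\|_{\mathcal H}+\|\Phi(t_{n+1}+D)\|_{\mathcal H}\le C\|\mathfrak d\|_{L^2(t_{n-1},t_{n+1}+D;\mathcal H)}.
$$
With $J_n=(t_n+D,t_{n+1}+D)$, the energy estimate gives, for $n\ge2$,
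$$
\sup_{J_n}\|\Phi\|_{\mathcal H}+\|\Phi\|_{L^2(J_n;\mathcal V)}+\|U\|_{L^2(t_n,t_{n+1};X)}\le C\|\mathfrak d\|_{L^2(t_{n-2},t_{n+1}+D;\mathcal H)}.\tag{22}
$$
On $(0,t_2+D)$, the corresponding bound holds with $C\mathcal I_0$ added.

The intervals on the right of (22) have fixed length and bounded overlap. Multiplying by $e^{\theta t_n}$ and summing squares yields
$$
\|e^{\theta t}\Phi\|_{L^2(0,T;\mathcal V)}\le C_\theta\big(\mathcal I_0+\|e^{\theta t}\mathfrak d\|_{L^2(0,T;\mathcal H)}\big)
$$
for every $T=t_{n+1}+D$, $n\ge2$. By (21), the last term is absorbed when $\eta_\theta$ is small. Thus $\|e^{\theta t}\mathfrak d\|_{L^2(0,\infty;\mathcal H)}\le C\mathcal I_0$. Substitution into (22) gives the pointwise decay of $\Phi$ and $z$. ∎

The last argument is a weighted small-gain argument, as in [1]. Here only the modelling error has to be small. In particular, for every delay and every rate $\theta$, output-feedback stabilization at rate $\theta$ is possible on an open dense set of time-independent $L^\infty$ coefficients.

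## 5. A Regularity Obstruction in High Dimension

Theorem 9 uses fine alongshore structure to convey cross-shore information. In high dimension such structure is necessary. The proof combines the Gevrey energy method of [21] with a dimension count in the spirit of [22].

**Theorem 11 (Failure for Gevrey coefficients).** *Let the coefficients be time-independent. Suppose that the $x$-Fourier coefficients of their even $2\ell$-periodic extensions are bounded by $Ce^{-2b|n|^{1/\sigma}}$, uniformly in $y$, for some $b>0$ and $\sigma\ge1$. If $m>2\sigma+1$, then (1) is not null controllable at any time, for any $g\in L^\infty(I)$.*

*Proof.* Assume null controllability at time $T$. Let $\Phi(t)=(p,w)(t)=S(t,0)^*\Phi_0$, with $\|\Phi_0\|_{\mathcal H}=1$. The inequality of Douglas's lemma, applied to $\Phi(1)$, gives
$$
\|\Phi(T+1)\|_{\mathcal H}\le C\|p\|_{L^2(I\times(1,T+1))}.\tag{23}
$$

Use the periodic extension of Proposition 8. For $0\le t\le T+1$ and $n_1\ge1$, multiply the $n$th Fourier mode by
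$$
G_n(t)=\exp\Big(\frac{bt}{T+1}\min\{|n|,n_1\}^{1/\sigma}\Big).
$$
Since $G_{n+n'}\le e^{b|n'|^{1/\sigma}}G_n$, multiplication by each coefficient is bounded in the weighted norm, uniformly in $n_1$. Moreover, $\dot G_n\le C|n|G_n$, and this term is absorbed by diffusion. The energy estimate therefore bounds the weighted norm of $\Phi(t)$ independently of $n_1$. Consequently, for $1\le t\le T+1$, the modes $|n|>L^\sigma$ of $p(t)$ have total norm at most $Ce^{-cL}$.

The semigroup is generated by a form satisfying a Gårding inequality, so it is analytic. Hence $p$ is bounded and holomorphic, with values in the complexification of $X$, near $[1,T+1]$. On this interval it lies within $Ce^{-cL}$ of a polynomial in $t$ of degree at most $L$.

The orthogonal projections onto the modes $|n|\le L^\sigma$ and onto these polynomials commute. Their product $\Pi_L$ has rank at most $CL^{\sigma+1}$ and satisfies
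$$
\|p-\Pi_Lp\|_{L^2(I\times(1,T+1))}\le Ce^{-cL}.\tag{24}
$$

The eigenfunctions of $A_0$ with eigenvalue at most $\Lambda_0$ span a space of dimension at least $c\Lambda_0^{(m+1)/2}$. Take $\Lambda_0=C'L^{2(\sigma+1)/(m+1)}$, with $C'$ large. This space then contains a unit vector $\Phi_0$ for which $\Pi_Lp=0$.

The coefficients are Lipschitz in $x$, so the adjoint couplings are bounded from $\mathcal V$ to $\mathcal H$. Lemma 1, (23) and (24) give
$$
e^{-C\Lambda_0}\le Ce^{-cL}.
$$
Since $m>2\sigma+1$, one has $\Lambda_0=o(L)$. This is a contradiction for large $L$. ∎

If $\psi$ is Gevrey of order $2$, then the perturbation (5) and its even periodic extension are Gevrey of order $n_0+8$. Indeed,
$$
\sum_Le^{-L}L^{3m+(n_0+6)j}\le C^{j+1}(j!)^{n_0+6}.
$$
Null controllable time-independent systems thus exist at Gevrey order $n_0+8$, and at no order $1\le\sigma<(m-1)/2$. The exact threshold is not determined here.

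## 6. Conclusion

For almost every choice of bounded coefficients, the delayed shoreline–bathymetry system is null controllable from any shoreline interval in any time beyond the delay, and its final state is observable from any shoreline interval. With a known model, a linear output feedback then brings both components to rest in finite time. Neither stability of the bathymetry nor weakness of the coupling is needed, and the bathymetric box may have any dimension.

The argument does not certify a given coefficient, and it gives no numerically useful bound on the gains. Three questions remain open: actuators supported on general measurable sets, prevalence among analytic coefficients when $m=1$, and the exact Gevrey threshold in higher dimension.
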